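# Non-Stationary Multi-Agent RL with Function Approximation: The Price of Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to track equilibria of a general-sum Markov game that changes over $K$ episodes, with bandit feedback and general function approximation. In terms of the total variation $\Delta$ of the game, the best published regret bounds are $\Delta^{1/4}K^{3/4}$ when $\Delta$ is known and $\Delta^{1/5}K^{4/5}$ when it is not. We determine the optimal dependence on $K$ and $\Delta$ in both cases, for Nash, coarse correlated and correlated equilibria. With $\Delta$ known, the rate is $\sqrt K+\Delta^{1/3}K^{2/3}$. With $\Delta$ unknown, the best rate compatible with regret $R$ on stationary games is
$$R+\Delta^{1/3}K^{2/3}+K\sqrt{\min\{\Delta,1\}/R}.$$
Thus $(1+\Delta)^{1/3}K^{2/3}$ is attainable without prior knowledge, but $\sqrt K$ regret on stationary games forces $K^{3/4}$ regret at $\Delta=1$. Single-agent contextual bandits have no such tradeoff. We also determine the tradeoffs for switching games and for adaptive adversaries. Our algorithm lets regularized optimistic policy evaluators bid for each joint policy and plays an equilibrium of the highest bids.

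## 1 Introduction

Multi-agent systems such as markets and road networks change while they are being learned. A learner must then follow a moving equilibrium, usually without knowing how fast it moves. When the state space is large, it must also generalize across states.

For one agent, not knowing the amount of change costs almost nothing. Suppose that the environment has total variation $\Delta$ and switches $L$ times in $K$ episodes. Chen et al. (2019) obtain regret of order $\sqrt K+\min\{\Delta^{1/3}K^{2/3},\sqrt{LK}\}$ for contextual bandits without knowing $\Delta$ or $L$. Wei and Luo (2021) obtain the same rate through a black-box reduction that also covers reinforcement learning (RL) with function approximation.

Games are harder because the equilibrium gap is not a reward that the learner observes. Jiang et al. (2024) identify two obstacles. Testing a slightly worse action can incur constant regret per episode, and two runs of one algorithm can reach different equilibria. They prove bounds of order $\Delta^{1/4}K^{3/4}$ for known $\Delta$, $\Delta^{1/5}K^{4/5}$ for unknown $\Delta$, and $L^{1/4}K^{3/4}$. None matches the single-agent rate. This leaves the following question.

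> *What is the optimal regret for tracking equilibria under general function approximation, and can it be attained without knowing how much the game changes?*

We show that the optimal rate equals the single-agent rate, but that no algorithm attains it for all $\Delta$ at once.

Our starting point is the MAMEX algorithm of Xiong et al. (2023) for stationary games. MAMEX gives each pure joint policy a regularized optimistic payoff and solves the resulting normal-form game. Two features make this idea suitable for our problem. The equilibrium oracle accepts any payoff table, including the pointwise maximum of several tables. Moreover, the underlying decoupling inequality holds along any sequence of policies, however it was selected.

We therefore run several optimistic evaluators with different memories and treat their values as bids. Each joint policy is assigned its highest bid. The winning bidder receives the trajectory and is charged the difference between its bid and the observed return. A bidder that exceeds its budget is suspended. The budgets control overestimation however the game changes, and one bidder with fresh data suffices to control underestimation.

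**Our Contributions.** The table lists our rates. Here $R\in[\sqrt K,K]$ is the regret allowed on stationary games. Rates are capped at $K$, and polynomial factors in the complexity of the problem are omitted.

| Setting | Variation $\Delta$ | $L$ switches |
|---|---|---|
| Known budget | $\sqrt K+\Delta^{1/3}K^{2/3}$ | $\sqrt{(L+1)K}$ |
| Unknown budget, oblivious adversary | $R+\Delta^{1/3}K^{2/3}+K\sqrt{\min\{\Delta,1\}/R}$ | $R+\sqrt{LK}+K\min\{L,\sqrt R\}/R$ |
| Unknown budget, adaptive adversary | $R+K\sqrt{\Delta/R}$ | $R+KL/R$ |

- First, we give model-free algorithms that attain these rates for Nash equilibria (NE), coarse correlated equilibria (CCE) and correlated equilibria (CE).
- Second, we prove matching lower bounds. They hold for one-step, two-player zero-sum games with two actions per player and a function class of logarithmic complexity. In particular, the guarantee of Wei and Luo (2021) has no counterpart for games under general function approximation.

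## 2 Related Work

**Non-Stationary Bandits and RL.** Besbes et al. (2014) establish the $\Delta^{1/3}K^{2/3}$ rate for bandits. Auer et al. (2019), Chen et al. (2019) and Wei and Luo (2021) remove prior knowledge of the amount of change. Feng et al. (2023) study a single agent under general function approximation. Hu et al. (2026) treat drift in linear bandits as local misspecification, as our bidders do. Other tradeoffs between stationary and non-stationary regret appear in Garivier and Moulines (2011) and, for adaptive adversaries, in Marinov and Zimmert (2021).

**Non-Stationary Games.** Zhang et al. (2022) and Anagnostides et al. (2023) study time-varying games with gradient feedback, and Duvocelle et al. (2023) study monotone games. Liu et al. (2026) consider a changing opponent in a fixed game. The closest work is Jiang et al. (2024), whose bounds are, to our knowledge, the best published for general games with bandit feedback. We adapt their randomly scheduled best-response tests.

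**Optimism and Bidding.** Regularized optimism comes from Liu et al. (2023) and Xiong et al. (2023). Liu et al. (2022) use a constrained version of optimism for each joint policy. Auctions among hypotheses with limited wealth appear in Baum (1999) and Oesterheld et al. (2023). Cutkosky et al. (2020) combine bandit algorithms through biased upper confidence bounds. Keeping separate data for each accuracy level goes back to Auer (2002).

## 3 Models and Preliminaries

### 3.1 Notation

We write $x_+=\max\{x,0\}$. The letters $c,C$ denote positive absolute constants that may change between lines. The total variation distance is $D_{\rm TV}$. The Hellinger distance is $D_{\rm H}(p,q)=\|\sqrt p-\sqrt q\|_2\ge D_{\rm TV}(p,q)$.

### 3.2 Non-Stationary Markov Games

There are $n$ players, a horizon $H$, a state space $\mathcal S$, a finite joint action set $\mathcal A$, and a fixed initial distribution. A game $M$ has transition kernels $P_{M,h}$ for $h<H$ and random rewards in $[0,1/H]$ with means $r^{(i)}_{M,h}$.

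We use the policy model of Xiong et al. (2023). Player $i$ has a finite set $\Pi_i$ of Markov policies, called *pure policies*. A *joint policy* $\pi$ is a distribution on $\Pi=\prod_i\Pi_i$. The expected return of player $i$ is $V^{(i)}_M(\pi)\in[0,1]$.

In episode $k$, a central learner chooses $\pi^k$, draws $\zeta^k\sim\pi^k$, and runs $\zeta^k$ in an unknown game $M_k$. It observes the trajectory and the rewards. Let $G_i^k$ be the realized return of player $i$. An *oblivious* adversary fixes $M_1,\dots,M_K$ in advance. An *adaptive* adversary chooses $M_k$ after seeing the first $k-1$ episodes.

**Solution Concepts.** Let $\Phi_i$ be a set of maps $\Pi_i\to\Pi_i$. For CE, it contains all maps. For NE and CCE, it contains the constant maps and the identity. For NE, joint policies must also be product distributions. We write $\phi\diamond\pi$ for the result of applying $\phi$ to player $i$'s pure policy, and set
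$$V^{(i),\dagger}_M(\pi)=\max_{\phi\in\Phi_i}V_M^{(i)}(\phi\diamond\pi).$$

**Definition 3.1 (Dynamic Regret).**
$$\mathrm{Reg}(K)=\sum_{k=1}^K\sum_{i=1}^n\Big(V^{(i),\dagger}_{M_k}(\pi^k)-V^{(i)}_{M_k}(\pi^k)\Big).$$
Every summand is nonnegative.

**Non-Stationarity.** For $D\in\{D_{\rm H},D_{\rm TV}\}$, let $\rho=\sum_h\rho_h$, where
$$\rho_h(M,M')=\sup_{s,a}\Big[\max_i\big|r^{(i)}_{M,h}-r^{(i)}_{M',h}\big|(s,a)+D\big(P_{M,h}(\cdot|s,a),P_{M',h}(\cdot|s,a)\big)\Big].$$
The transition term is absent for $h=H$. Define
$$\Delta[k,k']=\sum_{t=k}^{k'-1}\rho(M_t,M_{t+1}),\qquad \Delta=\Delta[1,K],$$
and let $L$ be the number of nonzero terms in $\Delta$. We extend the sequence by $M_1$ to the left and by $M_K$ to the right.

### 3.3 Function Approximation

The learner has classes $\mathcal F^{(i)}=\prod_h\mathcal F_h^{(i)}$ of functions $\mathcal S\times\mathcal A\to[0,1]$, with $f_{H+1}=0$. For $\upsilon\in\Pi$, write $f_h(s,\upsilon)=\mathbb E_{a\sim\upsilon_h(s)}f_h(s,a)$ and $V_f(\upsilon)=\mathbb Ef_1(s_1,\upsilon)$. The Bellman operator is
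$$(\mathcal T^{(i),\upsilon}_{M,h}f_{h+1})(s,a)=r^{(i)}_{M,h}(s,a)+\mathbb E_{s'\sim P_{M,h}(\cdot|s,a)}f_{h+1}(s',\upsilon).$$
All games $M_k$ belong to a class $\mathcal M$ that satisfies two assumptions. Both concern one stationary game at a time.

**Assumption 3.2 (Completeness).** For all $M\in\mathcal M$, $\upsilon\in\Pi$, $i$ and $h$, we have $\mathcal T^{(i),\upsilon}_{M,h}\mathcal F^{(i)}_{h+1}\subseteq\mathcal F^{(i)}_h$. In particular, the action-value function $Q^{(i),\upsilon}_M$ lies in $\mathcal F^{(i)}$.

For the Bellman residual $e_h=f_h-\mathcal T^{(i),\upsilon}_{M,h}f_{h+1}$ and a roll-in policy $\upsilon'$, define
$$\ell^{\rm ms}_M(f,\upsilon;\upsilon')=\sum_h\mathbb E_{M,\upsilon'}\big[e_h(s_h,a_h)^2\big],\qquad \ell^{\rm av}_M(f,\upsilon;\upsilon')=\sum_h\big(\mathbb E_{M,\upsilon'}e_h(s_h,a_h)\big)^2.$$

**Assumption 3.3 (Decoupling).** Either (a) $(\ell,D)=(\ell^{\rm ms},D_{\rm H})$, or (b) $(\ell,D)=(\ell^{\rm av},D_{\rm TV})$. There is a known $d\ge1$ such that, for all $M\in\mathcal M$, $i$, $N\le K$, $\mu>0$ and all sequences $(f^t,\upsilon^t)\in\mathcal F^{(i)}\times\Pi$,
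$$\sum_{t=1}^N\big(V_{f^t}(\upsilon^t)-V^{(i)}_M(\upsilon^t)\big)\le\frac1\mu\sum_{t=1}^N\sum_{u<t}\ell_M(f^t,\upsilon^t;\upsilon^u)+\mu d+6dH. \tag{1}$$

In case (a), $d$ bounds the multi-agent decoupling coefficient of Xiong et al. (2023). Case (b) asks for a stronger inequality and permits the smaller distance. Section 5 gives examples of both.

Let $\mathcal N$ bound the sup-norm $1/K$-covering number of every $\mathcal F_h^{(i)}$. For $\delta\in(0,1)$ and a large absolute constant $C_0$, set
$$\iota=10\log(4nHK|\Pi|\mathcal N/\delta),\qquad \kappa=\sqrt{8C_0dH}\ge4,\qquad \Lambda=2\kappa\iota+6dH.$$
The notation $\mathcal O^*$ hides factors polynomial in $n,d,H,\iota$.

## 4 Algorithm and Results

### 4.1 Algorithm

**Policy Evaluation.** A *bidder* has a player $i$, a level $\varepsilon\in(0,1]$, and its own dataset, which is initially empty. With $N$ trajectories in the dataset, its loss is
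$$\mathcal L_N(f,\upsilon)=\sum_h\Big[\sum_{u=1}^N\big(f_h(s_h^u,a_h^u)-y_h^u\big)^2-\inf_{g\in\mathcal F_h^{(i)}}\sum_{u=1}^N\big(g(s_h^u,a_h^u)-y_h^u\big)^2\Big]\ge0.$$
Here $y_h^u$ is player $i$'s observed reward plus $f_{h+1}(s^u_{h+1},\upsilon)$. The *bid* for $\upsilon\in\Pi$ is
$$U_N(\upsilon)=\sup_{f\in\mathcal F^{(i)}}\big\{V_f(\upsilon)-\eta_N\mathcal L_N(f,\upsilon)\big\}-2\kappa\varepsilon, \tag{2}$$
where
$$\eta_N=\frac{\kappa\varepsilon}{\beta_N},\qquad \beta_N=C_0H(\iota+N\varepsilon^2).$$
The supremum is the regularized payoff of MAMEX. The term $N\varepsilon^2$ allows for drift of size $\varepsilon$, and the discount $2\kappa\varepsilon$ pays for that allowance. Every bid is at most $1$.

A bidder's *deficit* starts at zero. When it receives a trajectory of $\upsilon$ with return $G$, its deficit changes by $U_N(\upsilon)-G$. The trajectory is then added to its dataset.

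**Equilibrium Finding.** The oracle $\mathsf{EQ}$ returns an NE, CCE or CE of a normal-form game on $\Pi$. Given a power of two $\gamma\in[K^{-1/2},1]$, the levels are $\mathcal E_\gamma=\{1,\frac12,\dots,\gamma\}$.

> **Algorithm 1: Bid-to-Explore with parameter $\gamma$**
>
> Keep one bidder for each player and each $\varepsilon\in\mathcal E_\gamma$. Replace the level-$\varepsilon$ bidders by new ones every $1/(\gamma\varepsilon)$ episodes. In episode $k$:
>
> 1. Let $\overline V_i^k(\upsilon)$ be the maximum of $0$ and the bids for $\upsilon$ of player $i$'s unsuspended bidders.
> 2. Compute $\pi^k=\mathsf{EQ}(\overline V_1^k,\dots,\overline V_n^k)$ and run $\zeta^k\sim\pi^k$.
> 3. For each $i$ with $\overline V_i^k(\zeta^k)>0$, give the trajectory to one of player $i$'s bidders that attains this maximum.
> 4. Suspend, until its replacement, any level-$\varepsilon$ bidder whose deficit exceeds $\Lambda/\varepsilon$.

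**Auditing.** Against an oblivious adversary, we can also learn that $\gamma$ is too small. A *level-$\varepsilon$ audit* after episode $k$ treats the players in turn. For player $i$, it creates a new level-$\varepsilon$ bidder, which is never suspended, and runs $m_\varepsilon=\lceil\Lambda/\varepsilon^2\rceil$ episodes. In each, it plays $\phi\diamond\pi^k$ for
$$\phi\in\arg\max_{\phi\in\Phi_i}\mathbb E_{\upsilon\sim\phi\diamond\pi^k}\big[U_N(\upsilon)_+\big].$$
The bidder receives the trajectory if its bid for the sampled policy is positive. Let $\widehat G_i$ be player $i$'s average return over these episodes. The audit *fails* if, for some $i$,
$$\widehat G_i>\mathbb E_{\upsilon\sim\pi^k}\overline V_i^k(\upsilon)+5\kappa\varepsilon.$$

> **Algorithm 2: Audited Bid-to-Explore with initial parameter $\gamma$**
>
> Each *phase* runs a new copy of Algorithm 1, whose episodes are called *regular*. Let $\mathcal E'_\gamma=\{\varepsilon\in\mathcal E_\gamma:\gamma\varepsilon^2K\ge1\}$.
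>
> 1. After each regular episode, launch at most one audit. Choose level $\varepsilon\in\mathcal E'_\gamma$ with probability $\gamma\varepsilon^2/2$.
> 2. Suppose that $\gamma<1$ and that $\lceil\iota+\gamma^2\varepsilon K\rceil$ audits of some level $\varepsilon$ have failed in this phase. Then double $\gamma$ and start a new phase.

Audit episodes count toward $K$, the regret, and the replacement clocks. Their trajectories are not given to the regular bidders.

**Comparison with MAMEX.** Our payoff tables need not be the value functions of any Markov game. Each bidder also sees only the policies that it wins. The normal-form oracle handles the first difficulty, and the arbitrary sequences in (1) handle the second. We never compare the equilibria of different runs, so multiple equilibria cause no problem.

**Comparison with Jiang et al. (2024).** Their method commits to a learned policy and uses tests to decide when to relearn it. Algorithm 1 explores within an equilibrium and needs no tests. Our audits only tune $\gamma$.

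Their reduction can inherit polynomial dependence on the number of players, whereas our $d$ can scale with $|\mathcal A|$. They also play Markov policies, whereas we play mixtures over $\Pi$. For matrix games, the two regret notions agree up to a factor $n$ once negative CCE gaps are counted as zero.

### 4.2 Theoretical Results

Fix $R\in[\sqrt K,K]$, and let $\gamma$ be the power of two in $[R/K,2R/K)$. Define the following quantities, each capped at $K$:
$$\Psi^{\rm ad}_\Delta=K\sqrt{\Delta/R},\qquad \Psi^{\rm ob}_\Delta=\Delta^{1/3}K^{2/3}+K\sqrt{\min\{\Delta,1\}/R},$$
$$\Psi^{\rm ad}_L=KL/R,\qquad \Psi^{\rm ob}_L=\sqrt{LK}+K\min\{L,\sqrt R\}/R.$$
The results below hold for each of NE, CCE and CE.

**Theorem 4.1 (Adaptive Adversaries).** Under Assumptions 3.2 and 3.3, against any adaptive adversary, Algorithm 1 satisfies
$$\mathrm{Reg}(K)\le\mathcal O^*\big(R+\min\{\Psi_\Delta^{\rm ad},\Psi_L^{\rm ad}\}\big)$$
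with probability at least $1-\delta$.

**Theorem 4.2 (Oblivious Adversaries).** Under the same assumptions, against any oblivious adversary, Algorithm 2 satisfies
$$\mathrm{Reg}(K)\le\mathcal O^*\big(R+\min\{\Psi_\Delta^{\rm ob},\Psi_L^{\rm ob}\}\big)$$
with probability at least $1-\delta$.

Neither algorithm uses $\Delta$ or $L$. The next theorem shows that each $\Psi$ is necessary whenever it dominates $R$.

**Theorem 4.3 (Lower Bound).** For every $K\ge2$, there is a class $\mathcal M_K$ of two-player constant-sum games with $H=1$ and two actions per player that has the following properties.

1. It satisfies Assumptions 3.2 and 3.3(a) with $d=O(\log K)$ and $\iota=O(\log(K/\delta))$.
2. Suppose that an algorithm has expected regret at most $R$ on every constant sequence in $\mathcal M_K$. Let $\Psi$ be any of the four quantities above. If $\Psi\ge CR$, then some adversary of the corresponding type, within the corresponding budget, forces $\mathbb E\,\mathrm{Reg}(K)\ge c\Psi$.

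*Proof.* See §A.1, §A.2 and §A.3, respectively. ∎

The lower bound combines two effects. The second player prevents the first from trying an unused action frequently at low cost. Meanwhile, that action improves on a hidden half of the states, and the half changes before infrequent trials can identify it.

**Corollary 4.4.** Let $\Psi^\star=\min\{\Delta^{1/3}K^{2/3},\sqrt{LK}\}$.

1. With known budgets, regret $\mathcal O^*(\sqrt K+\Psi^\star)$ is attainable, even against adaptive adversaries.
2. With unknown budgets, regret $\mathcal O^*(K^{2/3}+\Psi^\star)$ is attainable against oblivious adversaries.
3. In part 2, the additive term $K^{2/3}$ cannot be replaced by $K^\alpha$ for any $\alpha<2/3$.

*Proof.* See §B.4. ∎

## 5 Relationships with Tractable RL Problems

The following examples satisfy Assumption 3.3. The arguments are standard, and we include them for completeness.

**Proposition 5.1 (Contextual Games).** If $H=1$ and pure policies are deterministic, then case (a) holds for any function class with $d=|\mathcal A|(1+\log K)$.

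**Proposition 5.2 (Bilinear Classes).** Suppose that Assumption 3.2 holds and that, for each $M$, $i$ and $h$,
$$\mathbb E_{M,\upsilon'}e_h(s_h,a_h)=\langle W_h(f,\upsilon),X_h(\upsilon')\rangle$$
in $\mathbb R^{d_0}$, with $\|X_h\|\le1$ and $\|W_h\|\le B$ for some $B\ge1$. Then case (b) holds with $d=O(Hd_0\log(2KB))$.

*Proof.* See §B.3. ∎

The second structure, adapted from Du et al. (2021), includes tabular and linear Markov games. For these games, our upper bounds hold with drift measured in total variation.

## 6 Conclusion

Under general function approximation, equilibria can be tracked at the single-agent rate when the amount of change is known. When it is unknown, there is a tradeoff with stationary regret. We have determined this tradeoff in $K$, $R$ and each budget.

We have not optimized the polynomial factors in $n,d,H,\iota$, and the algorithms rely on optimization and equilibrium oracles. The hard class has polynomially many states in $K$. Our lower bound therefore does not exclude better adaptation by algorithms whose regret scales polynomially with the number of states or with a linear dimension.

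---

# Appendix

## A Proof of Main Results

The upper bounds use at most $(4nHK|\Pi|\mathcal N)^9$ concentration inequalities, each with failure probability at most $e^{-\iota}$. We work on the event that all of them hold, which has probability at least $1-\delta$. There are at most $\iota$ levels and at most $\iota$ phases. Write
$$\Gamma(\varepsilon)=\min\{\Delta/\varepsilon,L\}.$$

### A.1 Proof of Theorem 4.1

We begin with the guarantee for one bidder.

**Lemma A.1.** Let a level-$\varepsilon$ bidder of player $i$ be created at episode $k_0$. For every episode $k$ in its lifetime with $\Delta[k_0,k]\le\varepsilon$:

1. its bid for every $\upsilon$ at episode $k$ is at least $V^{(i)}_{M_k}(\upsilon)-4\kappa\varepsilon$;
2. its deficit after episode $k$ is at most $\Lambda/\varepsilon$.

*Proof.* See §B.1. ∎

We analyze the set $\mathcal K$ of regular episodes in one phase with parameter $\gamma$. For Algorithm 1, this is the set of all episodes. Define the *shortfall*
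$$\sigma_k=\max_i\big(V^{(i),\dagger}_{M_k}(\pi^k)-\mathbb E_{\pi^k}\overline V_i^k\big)_+\in[0,1].$$
Player $i$'s regret in episode $k$ is at most
$$\sigma_k+\big(\mathbb E_{\pi^k}\overline V_i^k-V^{(i)}_{M_k}(\pi^k)\big). \tag{3}$$

**Overestimation.** A regular level-$\varepsilon$ bidder ends with deficit at most $\Lambda/\varepsilon+1\le2\Lambda/\varepsilon$, whatever the games are. Each player has at most $1+\gamma\varepsilon K\le2\gamma\varepsilon K$ such bidders in the phase.

An episode that is won contributes $\overline V_i^k(\zeta^k)-G_i^k$ to exactly one of player $i$'s deficits. In any other episode, this quantity is nonpositive. Hence
$$\sum_{k\in\mathcal K}\big(\overline V_i^k(\zeta^k)-G_i^k\big)\le4\Lambda\iota\gamma K.$$
By Lemma C.1(c) and $\gamma K\ge\sqrt K$,
$$\sum_{k\in\mathcal K}\big(\mathbb E_{\pi^k}\overline V_i^k-V^{(i)}_{M_k}(\pi^k)\big)\le4\Lambda\iota\gamma K+\sqrt{2K\iota}\le5\Lambda\iota\gamma K. \tag{4}$$

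**Shortfall.** Call episode $k$ *$\varepsilon$-stale* if $\Delta[k-1/(\gamma\varepsilon),k]>\varepsilon$. By Lemma C.2, there are at most $\Gamma(\varepsilon)/(\gamma\varepsilon)$ such episodes.

Suppose that $k\in\mathcal K$ is not $\varepsilon$-stale. By Lemma A.1(2), the current level-$\varepsilon$ bidders have not been suspended. By Lemma A.1(1), $\overline V_i^k\ge V^{(i)}_{M_k}-4\kappa\varepsilon$ on all of $\Pi$. The equilibrium property then gives, for every $\phi\in\Phi_i$,
$$\mathbb E_{\pi^k}\overline V_i^k\ge\mathbb E_{\phi\diamond\pi^k}\overline V_i^k\ge V^{(i)}_{M_k}(\phi\diamond\pi^k)-4\kappa\varepsilon.$$
Thus
$$k\text{ is not }\varepsilon\text{-stale}\quad\Longrightarrow\quad\sigma_k\le4\kappa\varepsilon. \tag{5}$$

It follows that, for each level,
$$\varepsilon\,\#\{k\in\mathcal K:\sigma_k>4\kappa\varepsilon\}\le\min\Big\{\varepsilon K,\frac{\Delta}{\gamma\varepsilon},\frac L\gamma\Big\}\le\min\Big\{\sqrt{\frac{K\Delta}\gamma},\frac L\gamma\Big\}.$$
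Lemma C.3 now yields
$$\sum_{k\in\mathcal K}\sigma_k\le4\kappa\gamma K+8\kappa\iota\min\big\{\sqrt{K\Delta/\gamma},\,L/\gamma\big\}. \tag{6}$$

Combining (3), (4) and (6) with $R\le\gamma K<2R$ proves the theorem. The cap follows from $\mathrm{Reg}(K)\le nK$. ∎

### A.2 Proof of Theorem 4.2

Call episode $k$ *$\varepsilon$-rough* if $\Delta[k,k+nm_\varepsilon]>\varepsilon$. Since $m_\varepsilon\le2\Lambda/\varepsilon^2$, Lemma C.2 bounds the number of such episodes by $2n\Lambda\Gamma(\varepsilon)/\varepsilon^2$.

**Lemma A.2.** Consider a completed level-$\varepsilon$ audit launched after an episode $k$ that is not $\varepsilon$-rough. It fails if $\sigma_k>10\kappa\varepsilon$. It does not fail if $\sigma_k\le4\kappa\varepsilon$.

*Proof.* See §B.2. ∎

Fix a phase and a level $\varepsilon\in\mathcal E'_\gamma$. Let $\mathcal B\subseteq\mathcal K$ be a set whose membership at $k$ is determined before the audit draw following episode $k$. Staleness and $\sigma_k$ have this property. So does roughness, because the adversary is oblivious.

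Let $X(\mathcal B)$ count the level-$\varepsilon$ audits launched from $\mathcal B$. For each of the three sets used below, Lemma C.1(a) gives
$$X(\mathcal B)\le\gamma\varepsilon^2|\mathcal B|+\iota,\qquad \gamma\varepsilon^2|\mathcal B|\le4X(\mathcal B)+4\iota. \tag{7}$$

**Cost of Audits.** Take $\mathcal B=\mathcal K$. Since $\varepsilon^{-2}\le\gamma K$ at audit levels, the phase has at most
$$\sum_{\varepsilon\in\mathcal E_\gamma'}\frac{2n\Lambda}{\varepsilon^2}(\gamma\varepsilon^2K+\iota)\le4n\Lambda\iota^2\gamma K \tag{8}$$
audit episodes. Each has regret at most $n$.

**Growth of $\gamma$.** Suppose that level $\varepsilon$ triggers a doubling. By (5) and Lemma A.2, each failed audit of this level was launched from an $\varepsilon$-stale or $\varepsilon$-rough episode. Apply (7) to these episodes and use $\gamma\le\varepsilon$:
$$\iota+\gamma^2\varepsilon K\le\varepsilon\Gamma(\varepsilon)+2n\Lambda\gamma\Gamma(\varepsilon)+\iota\le3n\Lambda\varepsilon\Gamma(\varepsilon)+\iota.$$
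Therefore $\gamma^2K\le3n\Lambda\min\{\Delta/\gamma,L\}$, which implies $\gamma K\le\sqrt{3n\Lambda}\,\Psi^\star$. Every phase consequently satisfies
$$R\le\gamma K\le2R+2\sqrt{3n\Lambda}\,\Psi^\star. \tag{9}$$

**A Second Bound on the Shortfall.** A phase with $\gamma=1$ has regret at most $nK=n\gamma K$, which (9) controls. So suppose that $\gamma<1$.

Let $\mathcal B$ consist of the episodes in $\mathcal K$ that are not $\varepsilon$-rough and have $\sigma_k>10\kappa\varepsilon$. Every level-$\varepsilon$ audit launched from $\mathcal B$ fails, except possibly one cut off at episode $K$. Hence $X(\mathcal B)\le\iota+\gamma^2\varepsilon K+2$. By (7) and $\gamma\varepsilon^2K\ge1$,
$$\varepsilon|\mathcal B|\le C\Big(\gamma K+\frac\iota{\gamma\varepsilon}\Big)\le C\big(\gamma K+\iota\sqrt{K/\gamma}\big).$$

For the rough episodes, we use $\min\{a,b\}\le a^{2/3}b^{1/3}$ and $\min\{a,b\}\le\sqrt{ab}$ to get
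$$\varepsilon\,\#\{k\in\mathcal K:k\text{ is }\varepsilon\text{-rough}\}\le\min\Big\{\varepsilon K,\frac{2n\Lambda\Delta}{\varepsilon^2},\frac{2n\Lambda L}\varepsilon\Big\}\le\sqrt{2n\Lambda}\,\Psi^\star.$$
The smallest audit level is at most $\max\{\gamma,2/\sqrt{\gamma K}\}$. Lemma C.3, applied to the audit levels, gives
$$\sum_{k\in\mathcal K}\sigma_k\le C\kappa\iota\big(\gamma K+\iota\sqrt{K/\gamma}+\sqrt{n\Lambda}\,\Psi^\star\big). \tag{10}$$

Use the smaller of (6) and (10) in (3), and add the contributions of (4) and (8). By (9), the sum over phases is
$$\mathcal O^*\Big(R+\Psi^\star+\min\big\{K/\sqrt R,\ K\sqrt{\Delta/R},\ KL/R\big\}\Big).$$
Together with $\mathrm{Reg}(K)\le nK$, this proves the theorem. ∎

### A.3 Proof of Theorem 4.3

**The Class.** The state is uniform on $\{0,1\}^q$. Let $\chi_1,\dots,\chi_J$ be the $J=2^q-1$ nonconstant parity functions, with values $\pm1$. They have mean zero and are orthonormal. Take the least $q$ with $J\ge32C_1K^4$, where $C_1$ is an absolute constant specified below.

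Actions are $a_1,a_2\in\{0,1\}$. Player 1 receives a Bernoulli reward, and player 2 receives one minus that reward. The class contains every such game whose mean rewards do not depend on the state. It also contains the games in which player 1's mean reward is
$$r_\chi(s,a)=\tfrac12+\tfrac14u_\chi(s,a),\qquad u_\chi(s,a)=\varepsilon a_1\big(2\chi(s)-1\big)+a_2(p-a_1),$$
for $\varepsilon,p\in[0,\frac18]$ and $\chi\in\{0,\chi_1,\dots,\chi_J\}$. This is a variant of the classical inspection game. We call $a_1=1$ an *entry* and $a_2=1$ an *inspection*.

Both $\Pi_1$ and $\Pi_2$ contain the two constant policies. In addition, $\Pi_1$ contains the policies $s\mapsto\mathbf 1\{\chi_j(s)=1\}$. Let $\mathcal F^{(i)}$ be the set of player $i$'s mean reward functions in the class.

Completeness is immediate, and both $|\Pi|$ and $\mathcal N$ are polynomial in $K$. Proposition 5.1 therefore proves part 1. Part 2 rests on the next lemma.

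**Lemma A.3.** Suppose that an algorithm has expected regret at most $R$ on every constant sequence, and let $1024R/K\le\varepsilon\le1/8$. Some adaptive adversary with $L\le\varepsilon R$ and $\Delta\le\varepsilon^2R$ forces expected regret at least $\varepsilon K/48$. If $\varepsilon^2R\le1$, the adversary can be oblivious.

*Proof.* Set $p=128R/(\varepsilon K)\le1/8$. Let $\mathbb P_0$ be the law of the transcript, including the learner's randomness, in the stationary game $\chi=0$.

*Step 1: equilibrium gaps.* Fix any joint policy, possibly correlated. Let $x$ and $y$ be its probabilities of entry and inspection. Let $g_\chi$ be four times its one-episode regret in the game $\chi$.

The game is constant-sum. Hence $g_\chi$ is at least the mean of $u_\chi$ when player 1 switches to any pure policy, minus its mean when player 2 does so.

For $\chi=0$, never entering gives $py$. Never inspecting gives $-\varepsilon x$, and always inspecting gives $-\varepsilon x+p-x$. Thus
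$$g_0\ge py+\varepsilon x+(x-p)_+. \tag{11}$$
For $\chi=\chi_j$, entering exactly when $\chi_j(s)=1$ gives at least $\varepsilon/2-y$. Never inspecting gives at most $\varepsilon x$. Thus
$$g_{\chi_j}\ge\varepsilon/2-y-\varepsilon x. \tag{12}$$

Let $E_1$ be the event $\sum_kg_0(\pi^k)\le16R$. Markov's inequality gives $\mathbb P_0(E_1)\ge3/4$. On $E_1$, inequality (11) implies
$$\sum_ky_k\le\frac{\varepsilon K}8,\qquad \varepsilon\sum_kx_k\le16R\le\frac{\varepsilon K}{64},\qquad \sum_k(x_k-p)_+\le16R. \tag{13}$$
By (12), every transcript in $E_1$ has regret at least $\varepsilon K/12$ against every sequence of parity games. It remains to find such a sequence under which $E_1$ is still likely.

*Step 2: blocks.* Set $B=\lceil\varepsilon R\rceil$ and $m=\lceil600/\varepsilon^2\rceil$. The adversary uses at most $B$ blocks and draws an independent uniform parity for each. A switch changes mean rewards by at most $\varepsilon$, so both budgets hold.

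Let $E_2$ be the event that no block contains more than $m$ entries. We will use $\log(8K)\le3\sqrt K\le3R$.

The oblivious adversary fixes blocks of length at most $\lceil K/B\rceil\le2K/(\varepsilon R)$. On $E_1$, (13) and $\varepsilon^2R\le1$ show that the sum of $x_k$ in each block is at most
$$\frac{2pK}{\varepsilon R}+16R\le\frac{272}{\varepsilon^2}.$$
By Lemma C.1(a), with $\mathbb P_0$-probability at least $7/8$, the number of entries in every block is at most twice its sum of $x_k$, plus $\log(8K)$. On $E_1$, this is less than $m$.

The adaptive adversary ends each of the first $B-1$ blocks at its $m$-th entry. On $E_1$, outside an event of $\mathbb P_0$-probability $1/8$, the total number of entries is at most $32R/\varepsilon+\log(8K)<Bm$.

In both cases, $\mathbb P_0(E_1\cap E_2)\ge5/8$.

*Step 3: likelihood ratios.* Let $\mathbb P_1$ be the transcript law averaged over the random parities. The transcript determines the blocks, so
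$$\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_{b=1}^BZ_b,\qquad Z_b=\frac1J\sum_{j=1}^JZ_{b,j},\qquad Z_{b,j}=\prod_{k\in\text{block }b}\big(1+\chi_j(s^k)\xi_k\big).$$
Here, with $r_0=r_0(s^k,a^k)$,
$$\xi_k=\frac{\varepsilon a_1^k}2\cdot\frac{G_1^k-r_0}{r_0(1-r_0)}.$$
We have $r_0(1-r_0)\ge1/6$. Under $\mathbb P_0$, given the past and $(s^k,a^k)$, the variable $\xi_k$ therefore has mean zero and second moment at most $2\varepsilon^2a_1^k$.

Let $\widetilde Z_{b,j}^k$ be the product through episode $k$, stopped at the block's $m$-th entry. Let $\widetilde Z_b^k$ be its average over $j$. These are $\mathbb P_0$-martingales starting at $1$.

Let $N_b^k\le m$ count the entries included so far. Then $(\widetilde Z^k_{b,j})^2(1+2\varepsilon^2)^{-N_b^k}$ is a supermartingale. Hence
$$\mathbb E_0(\widetilde Z_{b,j}^k)^2\le e^{2\varepsilon^2m}\le C_1$$
for an absolute constant $C_1$, since $\varepsilon^2m\le601$.

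Each nonzero increment of $\widetilde Z_b^k$ equals $\xi_kJ^{-1}\sum_j\widetilde Z_{b,j}^{k-1}\chi_j(s^k)$. Bound the conditional second moment of $\xi_k$ by $1$, and then average over the fresh uniform state. Orthonormality gives
$$\mathbb E_0\big(\widetilde Z_b^k-\widetilde Z_b^{k-1}\big)^2\le J^{-2}\sum_j\mathbb E_0(\widetilde Z_{b,j}^{k-1})^2\le C_1/J.$$
Thus $\mathbb E_0(\widetilde Z_b^K-1)^2\le C_1K/J$.

Let $E_3$ be the event that $\widetilde Z_b^K\ge1-1/(2K)$ for every $b$. Since $B\le K$, Chebyshev's inequality gives
$$\mathbb P_0(E_3^c)\le4C_1K^4/J\le1/8.$$
On $E_2$, stopping changes none of the products. On $E_2\cap E_3$, the likelihood ratio is therefore at least $1/2$. It follows that
$$\mathbb P_1(E_1)\ge\tfrac12\mathbb P_0(E_1\cap E_2\cap E_3)\ge\tfrac14.$$
By Step 1, the expected regret is at least $\varepsilon K/48$. Some fixed list of parities attains this average. ∎

**Choice of Parameters.** Apply Lemma A.3 with $\varepsilon$ equal to the minimum of $1/8$ and one of
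$$\sqrt{\Delta/R},\qquad L/R,\qquad \sqrt{\min\{\Delta,1\}/R},\qquad \min\{L,\sqrt R\}/R.$$
This proves the two adaptive bounds. It also proves the two oblivious bounds when the second summand of $\Psi$ is at least the first. In each case, $\Psi\ge CR$ ensures $\varepsilon K\ge1024R$.

Suppose instead that the first summand is larger. In the variation case, we must have $\Delta\ge1$. Indeed, $\Delta^{1/3}K^{2/3}=R^{1/3}(K\sqrt{\Delta/R})^{2/3}$ cannot exceed both $R$ and $K\sqrt{\Delta/R}$.

The class contains all two-armed Bernoulli bandits, as games whose rewards depend only on $a_1$. Lemma C.5 therefore gives the remaining bounds. ∎

## B Proof of Propositions and Lemmas

### B.1 Proof of Lemma A.1

We drop the player index. Let $M=M_{k_0}$, and let the bidder's $u$-th trajectory come from policy $\upsilon^u$ in game $M^u$. For the trajectories under consideration, $\rho(M,M^u)\le\varepsilon$. Let $\|\cdot\|_u$ be the $L_2$ norm under the law of $(s_h,a_h)$ in $(M^u,\upsilon^u)$.

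We use three consequences of the definition of $\rho$.

- On $[0,1]$-valued functions, the step-$h$ Bellman operators of two games differ by at most $\rho_h$.
- By summing over steps, the values of any policy differ by at most $\rho$.
- Under any pure policy, the laws of $(s_h,a_h)$ are within $D$-distance $\rho$. To see this, replace one kernel at a time and apply the triangle and data-processing inequalities.

**Concentration.** We follow the squared-loss argument of Jin et al. (2021), allowing the targets to drift. Fix $h$, $\upsilon$, $f_{h+1}$ and $g,g'\in\mathcal F_h$. Put $\tau_u=\mathcal T^\upsilon_{M^u,h}f_{h+1}$ and
$$Y_u=\big(g(s_h^u,a_h^u)-y_h^u\big)^2-\big(g'(s_h^u,a_h^u)-y_h^u\big)^2.$$
Whether the bidder receives an episode is determined before its trajectory is drawn. We have $|Y_u|\le4$. Conditionally on the past, the game and the sampled policy,
$$\mathbb EY_u=\|g-\tau_u\|_u^2-\|g'-\tau_u\|_u^2,$$
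$$\mathbb EY_u^2\le16\|g-g'\|_u^2\le32\big(\|g-\tau_u\|_u^2+\|g'-\tau_u\|_u^2\big).$$

Apply Lemma C.1(b) with $\lambda=1/64$ to all triples $(g,g',f_{h+1})$ in the covers. Passing from the covers to the full classes changes each summand by $O(1/K)$. Hence, simultaneously for all choices and all $N$,
$$\sum_{u\le N}Y_u\ge\frac12\sum_{u\le N}\|g-\tau_u\|_u^2-\frac32\sum_{u\le N}\|g'-\tau_u\|_u^2-C\iota. \tag{14}$$

Take $g'=\mathcal T^\upsilon_{M,h}f_{h+1}$, which lies in $\mathcal F_h$ by completeness. Then $\|g'-\tau_u\|_u\le\rho_h(M,M^u)$, and $\sum_h\rho_h(M,M^u)^2\le\varepsilon^2$.

For $f=Q_M^\upsilon$, we have $g'=f_h$. Taking the infimum over $g$ in (14) and summing over $h$ gives
$$\mathcal L_N(Q_M^\upsilon,\upsilon)\le\tfrac32N\varepsilon^2+CH\iota\le\beta_N. \tag{15}$$

For general $f$, take $g=f_h$ and write $e_h=f_h-g'$. Since $\|f_h-\tau_u\|_u^2\ge\frac12\|e_h\|_u^2-\rho_h(M,M^u)^2$, we obtain
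$$\mathcal L_N(f,\upsilon)\ge\frac14\sum_{u\le N}\sum_h\|e_h\|_u^2-2N\varepsilon^2-CH\iota.$$

We now change the roll-in game from $M^u$ to $M$, using $|e_h|\le1$. In case (a), the triangle inequality for square-root densities gives
$$\big(\mathbb E_{M,\upsilon^u}e_h^2\big)^{1/2}\le\|e_h\|_u+\varepsilon.$$
In case (b),
$$\big|\mathbb E_{M,\upsilon^u}e_h\big|\le\|e_h\|_u+2\varepsilon.$$
In both cases, $\ell_M(f,\upsilon;\upsilon^u)\le2\sum_h\|e_h\|_u^2+8H\varepsilon^2$. For large enough $C_0$, it follows that
$$\sum_{u\le N}\ell_M(f,\upsilon;\upsilon^u)\le8\mathcal L_N(f,\upsilon)+\beta_N. \tag{16}$$

**Optimism.** Substitute $Q_M^\upsilon$ in (2) and use (15):
$$U_N(\upsilon)\ge V_M(\upsilon)-3\kappa\varepsilon\ge V_{M_k}(\upsilon)-4\kappa\varepsilon.$$
This proves part 1.

**Deficit.** Take any $f^1,\dots,f^N$, and apply (1) with $\mu=8/\eta_N$. By (16) and $\beta_{t-1}\le\beta_N$,
$$\sum_{t\le N}\Big(V_{f^t}(\upsilon^t)-\eta_N\mathcal L_{t-1}(f^t,\upsilon^t)-V_M(\upsilon^t)\Big)\le\frac{\kappa\varepsilon N}8+\frac{8d}{\eta_N}+6dH.$$
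The losses are nonnegative and $\eta_{t-1}\ge\eta_N$, so we may replace $\eta_N$ by $\eta_{t-1}$ on the left. The definition of $\kappa$ gives $8d/\eta_N=\kappa\iota/\varepsilon+\kappa\varepsilon N$.

Taking the supremum over each $f^t$ and subtracting the discounts yields
$$\sum_{t\le N}\big(U_{t-1}(\upsilon^t)-V_M(\upsilon^t)\big)\le\frac{\kappa\iota}\varepsilon+6dH-\frac78\kappa\varepsilon N.$$
Lemma C.1(b), applied to the returns with $\lambda=\varepsilon$, gives
$$\sum_{t\le N}\big(V_M(\upsilon^t)-G^t\big)\le2\varepsilon N+\iota/\varepsilon.$$
Since $\kappa\ge4$, the sum of these two bounds is at most $\Lambda/\varepsilon$. This proves part 2. ∎

### B.2 Proof of Lemma A.2

Fix $i$ and write $v=V^{(i),\dagger}_{M_k}(\pi^k)$. Every game in the audit is within distance $\varepsilon$ of $M_k$.

We have $m_\varepsilon\ge\iota/\varepsilon^2$. By Lemma C.1(c), the average return and the average of $U_N(\zeta)_+$ are each within $\varepsilon$ of the average of their conditional means.

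Each return has conditional mean at most $v+\varepsilon$. Hence $\widehat G_i\le v+2\varepsilon\le v+\kappa\varepsilon$.

By Lemma A.1(1) and the choice of $\phi$, each $U_N(\zeta)_+$ has conditional mean at least $v-\varepsilon-4\kappa\varepsilon$. By Lemma A.1(2), the sum of $U_N(\zeta)_+-G_i$ is at most $\Lambda/\varepsilon\le\varepsilon m_\varepsilon$, because episodes with nonpositive bids contribute at most zero. Therefore
$$\widehat G_i\ge v-4\kappa\varepsilon-3\varepsilon\ge v-5\kappa\varepsilon.$$
Comparing these two bounds with the audit threshold proves the lemma. ∎

### B.3 Proof of Propositions 5.1 and 5.2

**Contextual Games.** Fix a state $s$. Let $e^t=(f^t-r_M)(s,\upsilon^t(s))$, and let $N_t$ count the indices $u<t$ with $\upsilon^u(s)=\upsilon^t(s)$.

At most $|\mathcal A|$ indices have $N_t=0$, and each contributes at most $1$. For the others,
$$e^t\le\frac{N_t(e^t)^2}\mu+\frac\mu{4N_t}.$$
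The quantity $N_t(e^t)^2$ is at most $\sum_{u<t}(f^t-r_M)(s,\upsilon^u(s))^2$. The reciprocals $1/N_t$ sum to at most $|\mathcal A|(1+\log K)$. Summing over $t$ and averaging over $s$ proves (1).

**Bilinear Classes.** Telescoping gives
$$V_f(\upsilon)-V_M(\upsilon)=\sum_h\langle W_h(f,\upsilon),X_h(\upsilon)\rangle,$$
and each summand is at most $1$. Fix $h$, and abbreviate $W_t=W_h(f^t,\upsilon^t)$ and $X_t=X_h(\upsilon^t)$. Set
$$\Sigma_t=(KB)^{-2}I+\sum_{u<t}X_uX_u^\top,\qquad z_t=\|X_t\|_{\Sigma_t^{-1}}.$$
By Lemma C.4, $\sum_t\min\{1,z_t^2\}\le d_1:=2d_0\log(1+K^3B^2)$. Thus at most $d_1$ indices have $z_t>1$. For the others, Cauchy–Schwarz gives
$$\langle W_t,X_t\rangle\le\Big(\frac1K+\sqrt{\sum_{u<t}\langle W_t,X_u\rangle^2}\Big)z_t\le\frac1K+\frac1\mu\sum_{u<t}\langle W_t,X_u\rangle^2+\frac\mu4z_t^2.$$
Summing over $t$ and $h$ proves (1) with $d=Hd_1$. ∎

### B.4 Proof of Corollary 4.4

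For part 1, use Theorem 4.1 with $R=\min\{K,\max\{\sqrt K,\Psi^\star\}\}$.

For part 2, use Theorem 4.2 with $R=K^{2/3}$.

For part 3, suppose that such a guarantee holds. Take $\delta=1/K$, so that it also holds in expectation. Choose $\alpha'$ with $\max\{\alpha,1/2\}<\alpha'<2/3$. On $\mathcal M_K$, the hidden factors are polylogarithmic, so the stationary regret is at most $R=K^{\alpha'}$ for large $K$.

At $\Delta=1$, Theorem 4.3 forces regret at least $cK^{1-\alpha'/2}$. This exceeds $K^{2/3}$ by a polynomial factor, a contradiction. ∎

## C Technical Tools

**Lemma C.1 (Martingale Inequalities).** Let $(X_t)$ be adapted, let $\mathbb E_t$ denote expectation given the past, and let $z>0$. Each inequality below holds with probability at least $1-e^{-z}$. In (a) and (b), it holds for all partial sums simultaneously.

(a) If $X_t\in[0,1]$, then $\sum X_t\le2\sum\mathbb E_tX_t+z$, and $\sum\mathbb E_tX_t\le2\sum X_t+2z$.

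(b) If $|X_t|\le1/\lambda$, then $\sum X_t\ge\sum\mathbb E_tX_t-\lambda\sum\mathbb E_tX_t^2-z/\lambda$.

(c) If each $X_t$ lies in an interval of length $b$, then $\sum_{t\le N}(X_t-\mathbb E_tX_t)\le b\sqrt{Nz/2}$. The same holds for $-X_t$.

*Proof.* Parts (a) and (b) follow from Ville's inequality for nonnegative supermartingales. For (a), use $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. For (b), use $e^x\le1+x+x^2$ on $[-1,1]$. Part (c) is the Azuma–Hoeffding inequality. ∎

**Lemma C.2 (Counting Windows).** For an integer $w\ge1$, at most $w\Gamma(\varepsilon)$ integers $k$ satisfy $\Delta[k,k+w]>\varepsilon$.

*Proof.* Each increment lies in $w$ windows. The variations of all windows therefore sum to $w\Delta$, and at most $wL$ of them are nonzero. ∎

**Lemma C.3 (Peeling).** Consider at most $K$ numbers $\sigma_k\in[0,1]$. For $a\ge1$ and levels $\{1,\frac12,\dots,\varepsilon_0\}$,
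$$\sum_k\sigma_k\le a\varepsilon_0K+2a\sum_\varepsilon\varepsilon\,\#\{k:\sigma_k>a\varepsilon\}.$$

*Proof.* Each $\sigma_k>a\varepsilon_0$ lies in $(a\varepsilon,2a\varepsilon]$ for some level $\varepsilon$. ∎

**Lemma C.4 (Elliptical Potential; Abbasi-Yadkori et al., 2011).** Let $X_1,\dots,X_N\in\mathbb R^{d_0}$ have norm at most $1$, and let $\Sigma_t=\lambda I+\sum_{u<t}X_uX_u^\top$ with $\lambda>0$. Then
$$\sum_t\min\{1,\|X_t\|^2_{\Sigma_t^{-1}}\}\le2d_0\log(1+N/\lambda).$$

**Lemma C.5 (Bandit Lower Bounds).** Consider two-armed Bernoulli bandits with an oblivious sequence of means. For $1/2\le\Delta\le K/2$, every algorithm has worst-case expected dynamic regret at least $c\Delta^{1/3}K^{2/3}$ (Besbes et al., 2014). With at most $L$ switches, where $1\le L\le K$, it is at least $c\sqrt{LK}$. The second bound follows by concatenating $L$ independent draws from the hard distribution of Auer et al. (2002).

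## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- I. Anagnostides, I. Panageas, G. Farina, T. Sandholm (2023). On the convergence of no-regret learning dynamics in time-varying games. *NeurIPS*.
- P. Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.
- P. Auer, P. Gajane, R. Ortner (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.
- E. Baum (1999). Toward a model of intelligence as an economy of agents. *Machine Learning*.
- O. Besbes, Y. Gur, A. Zeevi (2014). Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*.
- Y. Chen, C.-W. Lee, H. Luo, C.-Y. Wei (2019). A new algorithm for non-stationary contextual bandits: Efficient, optimal and parameter-free. *COLT*.
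- A. Cutkosky, A. Das, M. Purohit (2020). Upper confidence bounds for combining stochastic bandits. Preprint.
- S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, R. Wang (2021). Bilinear classes: A structural framework for provable generalization in RL. *ICML*.
- B. Duvocelle, P. Mertikopoulos, M. Staudigl, D. Vermeulen (2023). Multiagent online learning in time-varying games. *Mathematics of Operations Research*.
- S. Feng, M. Yin, R. Huang, Y.-X. Wang, J. Yang, Y. Liang (2023). Non-stationary reinforcement learning under general function approximation. *ICML*.
- A. Garivier, E. Moulines (2011). On upper-confidence bound policies for switching bandit problems. *ALT*.
- Z. Hu, Y. Yao, J. Zhang, Z. Zhou (2026). Dynamic regret for non-stationary linear bandits via misspecification reductions. arXiv:2607.02891.
- H. Jiang, Q. Cui, Z. Xiong, M. Fazel, S. Du (2024). A black-box approach for non-stationary multi-agent reinforcement learning. *ICLR*. arXiv:2306.07465.
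- C. Jin, Q. Liu, S. Miryoosefi (2021). Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*.
- J. Liu, H. Luo, Z. Zhang, L. Ratliff (2026). Online learning for uninformed Markov games: Empirical Nash-value regret and non-stationarity adaptation. arXiv:2602.07205.
- Q. Liu, C. Szepesvári, C. Jin (2022). Sample-efficient reinforcement learning of partially observable Markov games. *NeurIPS*.
- Z. Liu et al. (2023). Maximize to explore: One objective function fusing estimation, planning, and exploration. *NeurIPS*.
- T. Marinov, J. Zimmert (2021). The Pareto frontier of model selection for general contextual bandits. *NeurIPS*.
- C. Oesterheld, A. Demski, V. Conitzer (2023). A theory of bounded inductive rationality. *TARK*.
- C.-Y. Wei, H. Luo (2021). Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*.
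- N. Xiong, Z. Liu, Z. Wang, Z. Yang (2023). Sample-efficient multi-agent RL: An optimization perspective. arXiv preprint.
- M. Zhang, P. Zhao, H. Luo, Z.-H. Zhou (2022). No-regret learning in time-varying zero-sum games. *ICML*.
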